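# On the price of global convergence for the primal-dual algorithm in distributed GNE seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the discrete-time distributed primal-dual algorithm for generalized Nash equilibrium (GNE) seeking can converge when its diminishing stepsizes $\gamma_t$ are fixed in advance and must succeed from every initial condition. For strongly monotone games with $\kappa$-Lipschitz convex coupling constraints, we replace square summability by a sharp threshold. The algorithm converges globally if
$$\kappa^2<\limsup_{t\to\infty}\frac{2\log\sum_{s<t}\gamma_s}{\sum_{s<t}\gamma_s^2},$$
and it can diverge under the reverse strict inequality. The best worst-case rate is $e^{-\Theta(\sqrt t)}$. It is attained by stepsizes $\alpha/\sqrt t$ with $\alpha\kappa<1$, and by no square-summable sequence. Without Lipschitz continuity, every power-law stepsize can fail. Nevertheless, a single sequence works for all games whose constraints grow polynomially, with rate $(\log t)^{-\varepsilon_t}$ for any prescribed $\varepsilon_t\to0$. On one game with quadratic growth, no globally convergent sequence achieves $(\log t)^{-\varepsilon}$ for any fixed $\varepsilon>0$. The convergence guarantees carry over to partial-decision information.

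## 1. Introduction

When self-interested agents draw on common resources, as in power networks, traffic systems or markets with limited capacity, their interaction is a game with coupling constraints. Its standard solution concept is the GNE [2]. Distributed methods for computing one include operator splitting [3, 4] and primal-dual dynamics [5].

The explicit primal-dual iteration goes back to [6]. Its main difficulty under nonlinear constraints is that the primal step grows with the multiplier, which has no a priori bound. One remedy changes the iteration, by projecting the multipliers onto a bounded set [7] or by anchoring the iterates [8, 9]. Another adapts the stepsize to the observed trajectory [10], which in a network requires coordination among the agents. For the unmodified iteration with a fixed stepsize, semi-global exponential stability was proved in [11]. General results on diminishing stepsizes either require a stable limit of the rescaled dynamics [12] or leave divergence as a possibility [13]. Explicit schemes are also known to blow up under superlinear growth [14].

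Recently, Li, Pavel, Antsaklis and Lin [1] analyzed the distributed version for GNE seeking. They showed that a fixed stepsize gives semi-global convergence, and global convergence for affine constraints. For nonlinear constraints, they obtained global convergence under two further hypotheses: the constraints are Lipschitz, and $\sum_t\gamma_t^2<\infty$. The same pair of hypotheses is used in [15]. It is noted in [1] that diminishing stepsizes may be slow. We are not aware of any work that determines how much of this slowdown is unavoidable.

This paper does so. Our contributions are the following.

1) For Lipschitz constraints, we compute from the stepsize sequence alone the critical Lipschitz constant up to which global convergence is guaranteed. Square summability is far from necessary.

2) We show that $e^{-\Theta(\sqrt t)}$ is the optimal rate in this class, and that the critical stepsize is $1/(\kappa\sqrt t)$. The lower bound holds on a fixed game, even for nonmonotone stepsizes tuned to that game.

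3) We remove the Lipschitz hypothesis. Every game admits a globally convergent stepsize sequence, and one sequence serves all games of polynomial growth. We determine the attainable rates for that class, which are slower than every power of $1/\log t$.

4) We extend the convergence guarantees to partial-decision information.

Section 2 collects basic facts, and Section 3 states the problem. Sections 4 and 5 treat Lipschitz and non-Lipschitz constraints. Section 6 covers partial-decision information, and Section 7 concludes.

## 2. Terminologies and basics

*Notation:* Norms are Euclidean or induced, vector inequalities are entrywise, and $[\cdot]_+$ is the entrywise positive part. A superscript $+$ marks the value after one iteration. The letters $c,C$ denote positive constants that may change between lines. In one-step estimates, $O(b)$ is a quantity of norm at most $Cb$.

*Projection:* The projection $P_\Omega$ onto a closed convex set is nonexpansive. If $w^+=P_\Omega(w-\gamma\xi)$ and $w'\in\Omega$, then
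$$\|w^+-w'\|^2\le\|w-w'\|^2-\|w^+-w\|^2-2\gamma\langle\xi,w^+-w'\rangle.\tag{2.1}$$

*Error bound:* By Hoffman's theorem [16], for each nonempty polyhedron $\Omega=\{w:Hw\le b\}$ there is $C$ such that $\operatorname{dist}(w,\Omega)\le C\|[Hw-b]_+\|$ for all $w$.

*Graph theory:* Let $L_G$ be the Laplacian of a connected undirected weighted graph on $N\ge2$ nodes, and let $\nu>0$ be its second smallest eigenvalue. Put $L=L_G\otimes I_m$. The orthogonal projector $\Pi$ onto $\operatorname{Im}L$ subtracts from each block of $v=\operatorname{col}\{v^i\}$ the average of the blocks. We have $L=L\Pi$ and $\langle v,Lv\rangle\ge\nu\|\Pi v\|^2$.

## 3. Formulation and algorithm

We recall the model of [1] and then state our questions.

### 3.1. Game setup

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathbb R^{n_i}$ to minimize $J_i(x^i,x^{-i})$, subject to the shared constraint $g(x):=\sum_ig_i(x^i)\le0_m$. Write $x=\operatorname{col}\{x^i\}\in\mathbb R^n$, $F(x)=\operatorname{col}\{\nabla_{x^i}J_i(x)\}$ and $G(x)=\operatorname{col}\{g_i(x^i)\}$. Throughout, a *game* includes its communication graph and satisfies the following assumption.

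**Assumption 3.1.**

- (A1) Each $J_i$ is continuously differentiable and convex in $x^i$. The mapping $F$ is $\mu$-strongly monotone and Lipschitz.
- (A2) Each $g_i$ is $C^2$ and has convex components.
- (A3) There is $\bar x$ with $g(\bar x)<0$.
- (A4) The graph is undirected and connected.

There is then a unique variational GNE $x^*$ (see [2]). It is the feasible point for which some $\lambda_c\ge0$ satisfies $F(x^*)+\nabla g(x^*)^\top\lambda_c=0$ and $\langle\lambda_c,g(x^*)\rangle=0$. By (A3), these multipliers form a compact set.

### 3.2. Distributed primal-dual algorithm

The algorithm of [1] is
$$\begin{aligned}x_{t+1}&=x_t-\gamma_tF(x_t)-\gamma_t\nabla G(x_t)^\top\lambda_t,\\ z_{t+1}&=z_t+\gamma_tL\lambda_t,\\ \lambda_{t+1}&=\big[\lambda_t+\gamma_t(G(x_t)-Lz_t-L\lambda_t)\big]_+,\end{aligned}\tag{3.1}$$
with $\lambda_0\ge0$. The component of $z_t$ in $\operatorname{Ker}L$ is constant and has no effect, so we take it to be zero. Then $w=(x,z,\lambda)$ lies in $\mathcal C=\mathbb R^n\times\operatorname{Im}L\times\mathbb R_+^{Nm}$, and (3.1) reads $w^+=P_{\mathcal C}(w-\gamma M(w))$, where
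$$M(w)=\big(F(x)+\nabla G(x)^\top\lambda,\ -L\lambda,\ Lz+L\lambda-G(x)\big).$$
Convexity of $G$ and nonnegativity of the multipliers give, for $w,w'\in\mathcal C$,
$$\langle M(w)-M(w'),w-w'\rangle\ge\mu\|x-x'\|^2+\nu\|\Pi(\lambda-\lambda')\|^2.\tag{3.2}$$

Put $S_t=\sum_{s<t}\gamma_s$ and $Q_t=\sum_{s<t}\gamma_s^2$.

**Definition 3.2.** A *schedule* is a sequence with $0<\gamma_t\le1$, $\gamma_t\to0$ and $S_t\to\infty$. It is *globally convergent* for a game if $x_t\to x^*$ from every initial condition.

A schedule need not be monotone. The bound $\gamma_t\le1$ is a normalization, since a common factor in the stepsizes can be moved into the costs, constraints and edge weights.

The usual schedules fail on the quadratic example of [1, §3], through the doubly exponential growth familiar from [14].

**Example 3.3.** Take two players with $J_i=(x^i)^2+x^1x^2$ and $g_i=(x^i)^2-1$. On the invariant set $x^i=y$, $\lambda^i=\eta$, $z=0$, the algorithm is
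$$y^+=(1-3\gamma-2\gamma\eta)y,\qquad\eta^+=[\eta+\gamma(y^2-1)]_+.$$
Let $\xi=\min\{|y|,\eta\}$. If $\gamma\xi\ge1$, then $\xi^+\ge\gamma\xi^2$. Suppose that $\gamma_t\ge\exp(-b(3/2)^t)$ for some $b>0$ and all $t$. If $\log\xi_0\ge2b$, induction gives $\log\xi_t\ge2b(3/2)^t$. In particular, no power-law schedule is globally convergent.

We therefore consider three questions.

i) Which schedules are globally convergent under Lipschitz constraints?

ii) Do globally convergent schedules exist without Lipschitz continuity?

iii) In each case, what is the best rate that such a schedule can deliver?

## 4. Convergence under Lipschitz constraints

### 4.1. Main results

If each $g_i$ is $\kappa_i$-Lipschitz, we say that the constraints are *$\kappa$-Lipschitz*, where $\kappa^2=\frac1N\sum_i\kappa_i^2$. For a schedule, define
$$\kappa^\star:=\limsup_{t\to\infty}\sqrt{\frac{2\log S_t}{Q_t}}\in[0,\infty].$$
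In all rate statements, $\rho>0$ depends only on the game. The constant in $O(\cdot)$ may also depend on the schedule and the initial condition.

**Theorem 4.1.** *Fix a schedule.*

i) *If $\kappa<\kappa^\star$, then for every game with $\kappa$-Lipschitz constraints and every initial condition, $\|x_t-x^*\|=O(e^{-\rho S_t})$.*

ii) *If $\kappa>\kappa^\star$, then some two-player game with $\kappa$-Lipschitz constraints has a trajectory with $\|x_t\|\to\infty$.*

*In particular, a schedule is globally convergent for all games with Lipschitz constraints if and only if $\liminf_tQ_t/\log S_t=0$.*

**Theorem 4.2.** *Let $\alpha,\kappa>0$.*

i) *If $\alpha\kappa<1$, the schedule $\gamma_t=\min\{1,\alpha/\sqrt{t+1}\}$ gives $\|x_t-x^*\|=O(e^{-2\rho\alpha\sqrt t})$ for every game with $\kappa$-Lipschitz constraints and every initial condition.*

ii) *If $\alpha\kappa>1$, there are a two-player game with $\kappa$-Lipschitz constraints and an initial condition such that every schedule that is globally convergent for this game satisfies*
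$$S_t<2\alpha\sqrt t\quad\text{and}\quad\|x_t-x^*\|\ge\tfrac12e^{-\alpha\sqrt t}\qquad\text{for infinitely many }t.$$

**Remark 4.3.** Square-summable schedules have $\kappa^\star=\infty$, so Theorem 4.1 contains the global convergence theorem of [1, §5]. By the Cauchy–Schwarz inequality applied to their tails, they also have $S_t=o(\sqrt t)$. Lemma 4.9(a) below then shows that none of them attains the rate in Theorem 4.2 i). The threshold does not involve the costs or the graph.

The critical constant is already visible in the example of [1, §5]. Its constraint is built from the convex $C^2$ function
$$\psi(s)=\tfrac38+\tfrac34s^2-\tfrac18s^4\quad(0\le s\le1),\qquad\psi(s)=s\quad(s\ge1).\tag{4.1}$$

**Example 4.4.** In Example 3.3, replace the constraints by $g_i=\psi(|x^i|)-\frac{11}8$, so that $\kappa=1$. Let $\gamma_t=\alpha/\sqrt{t+t_0}$ with $t_0$ large. Theorem 4.1 gives global convergence for $\alpha<1$.

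For $\alpha>1$, put $\varepsilon=(1-\alpha^{-2})/4$, $\pi_t=\gamma_t\eta_t$, $\xi_t=|y_t|/\pi_t$ and $e_t=\xi_t-\frac12-\frac34\gamma_t$. Suppose that $\pi_t\ge2/\varepsilon$ and $|e_t|\le\varepsilon$. Then $|y_t|\ge2$, and
$$\frac{\eta_{t+1}}{\eta_t}=1+\gamma_t^2\Big(\xi_t-\frac{11}{8\pi_t}\Big)\ge1+\frac{\gamma_t^2}{2\alpha^2}\ge\frac{\gamma_t}{\gamma_{t+1}}.$$
Hence $1\le\pi_{t+1}/\pi_t\le1+\gamma_t^2$. Also $\xi_{t+1}=(1-(1-3\gamma_t)\xi_t)\pi_t/\pi_{t+1}$, so $e_{t+1}=-(1-3\gamma_t)e_t+O(\gamma_t^2)$. Both hypotheses therefore persist when $t_0$ is large, and $x_t$ does not tend to $x^*=0$.

### 4.2. Technical preliminaries

This subsection does not require Lipschitz constraints. We first describe the effect of the dual projection.

**Lemma 4.5.** *Let $\lambda\ge0$, $\gamma>0$, and $v\in\mathbb R^{Nm}$ with $\sum_iv^i\le0$. Put $p=[v]_+$ and $q=([\lambda+\gamma v]_+-\lambda)/\gamma$. Then $|q|\le|v|$ entrywise, and*
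$$\langle q,v\rangle\ge\|p\|^2,\qquad\langle\Pi q,p\rangle\ge\|p\|^2/N.$$
*If $\sum_iv^i=0$, then also $\|v\|^2\le N\|p\|^2$.*

*Proof.* It suffices to treat $m=1$. We have $q^i=v^i$ if $v^i\ge0$, and $v^i\le q^i\le0$ otherwise. This gives the first two claims, as well as $q\le p$ and $\langle q,p\rangle=\|p\|^2$.

At least one entry of $p$ vanishes, so $\|p\|_1^2\le(N-1)\|p\|^2$. Thus $\langle\Pi q,p\rangle\ge\|p\|^2-\|p\|_1^2/N\ge\|p\|^2/N$. If the entries of $v$ sum to zero, then $\|v-p\|\le\|v-p\|_1=\|p\|_1$, which gives the last claim. ∎

Split a vector in $\mathbb R^{Nm}$ as $\lambda=\lambda_{\rm act}+\lambda_{\rm in}$, according to whether an entry belongs to a constraint that is active or inactive at $x^*$. Define
$$\tilde x=x-x^*,\quad a=F(x^*)+\nabla G(x^*)^\top\lambda_{\rm act},\quad v=G(x^*)-Lz,\quad p=[v]_+,$$
$$\mathcal E=\{w\in\mathcal C:\ \tilde x=0,\ \Pi\lambda=0,\ \lambda_{\rm in}=0,\ a=0,\ v\le0\}.$$
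This polyhedron contains the point with $x=x^*$, $\lambda=1_N\otimes\lambda_c$ and $Lz=\Pi G(x^*)$. It is compact, because the multipliers are bounded and the relations $v\le0$, $\sum_iv^i=g(x^*)$ bound $Lz$.

For $w^*\in\mathcal E$ we have $M(w^*)=(0,0,s^*)$, with
$$s^*\ge0,\qquad\textstyle\sum_is^{*,i}=-g(x^*),\qquad\langle s^*,\lambda^*\rangle=0.\tag{4.2}$$
Hence $w^*$ is a fixed point of (3.1). Let $d(w)=\operatorname{dist}(w,\mathcal E)$ and $D=\|\tilde x\|+\|\Pi\lambda\|+\|\lambda_{\rm in}\|$. Hoffman's theorem and the Lipschitz continuity of the residuals give, on $\mathcal C$,
$$c\,d\le D+\|a\|+\|p\|\le C\,d.\tag{4.3}$$

The next lemma is a variable-stepsize form of the semi-global estimates in [1, 11], from which we borrow the use of cross terms. We include a proof because Section 5 needs its polynomial dependence on
$$K(R):=2+R+\max_{\|\tilde x\|\le R}\|\nabla G(x)\|.$$

**Lemma 4.6.** *There is $\beta>0$, depending only on the game, with the following property. If $R\ge1$, $d(w_T)\le R/2$, and $\gamma_t\le K(R)^{-\beta}$ for all $t\ge T$, then*
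$$d(w_t)\le R\exp\big(-K(R)^{-\beta}(S_t-S_T)\big),\qquad t\ge T.$$

*Proof.* In this proof, $C$ and $1/c$ are powers of $K=K(R)\ge3$ whose exponents depend only on the game.

Let $d=d(w)\le R$, and let $w^*\in\mathcal E$ be nearest to $w$. We have $\|\nabla G(x)-\nabla G(x^*)\|\le C\|\tilde x\|$, by (A2) if $\|\tilde x\|\le1$ and by the definition of $K$ otherwise. Therefore $\|M(w)-M(w^*)\|\le Cd$ and $\|w^+-w^*\|\le Cd$.

*Step 1: The distance.* By (4.2),
$$\langle M(w),w^+-w^*\rangle=\langle M(w)-M(w^*),(w-w^*)+(w^+-w)\rangle+\langle s^*,\lambda^+\rangle.$$
Thus (2.1), (3.2) and Young's inequality give
$$d(w^+)^2\le d^2-2\gamma\big(\mu\|\tilde x\|^2+\nu\|\Pi\lambda\|^2+\langle s^*,\lambda^+\rangle\big)-\tfrac12\|w^+-w\|^2+C\gamma^2d^2.$$
For each inactive constraint, (4.2) provides an agent whose entry of $s^*$ is at least $c$. Since $\|\lambda^+\|\le C$, the square of the corresponding entry of $\lambda$ is at most $C(\langle s^*,\lambda^+\rangle+\|w^+-w\|^2)$. The other agents' entries differ from it by at most $2\|\Pi\lambda\|$. Hence
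$$d(w^+)^2\le d^2-c\gamma D^2+C\gamma^2d^2.\tag{4.4}$$

*Step 2: The cross term.* Let $\Phi=\langle\tilde x,a\rangle-\langle\Pi\lambda,p\rangle$, so that $|\Phi|\le Cd^2$ on $\mathcal C$. With $q$ as in Lemma 4.5,
$$x^+-x=-\gamma(a+O(D)),\qquad\lambda^+-\lambda=\gamma(q+O(D)),\qquad p^+-p=\gamma\,O(D).$$
The blocks of $v_{\rm act}$ sum to zero, so $\|q_{\rm act}\|\le\sqrt N\|p\|$ and $a^+-a=\gamma\,O(d)$. Moreover, $\|\tilde x^+\|\le D+C\gamma d$ and $\|\Pi\lambda^+\|\le Cd$. Using Lemma 4.5, and then (4.3) and Young's inequality, we obtain
$$\begin{aligned}\Phi^+-\Phi&=\langle x^+-x,a\rangle+\langle\tilde x^+,a^+-a\rangle-\langle\Pi(\lambda^+-\lambda),p\rangle-\langle\Pi\lambda^+,p^+-p\rangle\\&\le-\gamma(\|a\|^2+\|p\|^2/N)+C\gamma Dd+C\gamma^2d^2\\&\le-c\gamma d^2+C\gamma D^2+C\gamma^2d^2.\end{aligned}\tag{4.5}$$

*Step 3: Conclusion.* Put $V=d^2+\varepsilon\Phi$. Take $\varepsilon$ to be a negative power of $K$, so small that $d^2/2\le V\le2d^2$ and the $D^2$ term in (4.4) absorbs $\varepsilon$ times the one in (4.5). For $\beta$ large, we get $V^+\le(1-2K^{-\beta}\gamma)V$ whenever $d\le R$ and $\gamma\le K^{-\beta}$. Since $V(w_T)\le R^2/2$, induction keeps $d(w_t)\le R$ and yields the claim. ∎

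**Corollary 4.7.** *Let $\rho=K(1)^{-\beta}$. Under any schedule, a trajectory with $\liminf_td(w_t)<\infty$ satisfies $\|x_t-x^*\|\le d(w_t)=O(e^{-\rho S_t})$.*

*Proof.* Since $\gamma_t\to0$, Lemma 4.6 applies for some $R$ and $T$, so $d(w_t)\to0$. It then applies at a later time with $R=1$. ∎

### 4.3. Convergence analysis

It remains to bring every trajectory back to a bounded set. As in the multiplier bounds of [17], we measure distances from a Slater point. Discretization inflates this distance by a factor of about $e^{\kappa^2\gamma^2/2}$ per step, while the Slater margin subtracts a multiple of $\gamma$. The threshold $\kappa^\star$ records which effect wins.

**Lemma 4.8.** *Suppose the constraints are $\kappa$-Lipschitz, and let $k>\kappa$. There are a function $U\ge0$ on $\mathcal C$ with bounded sublevel sets, and constants $\bar U,\bar\gamma,c>0$, such that*
$$U(w^+)\le e^{k^2\gamma^2/2}\,U(w)-c\gamma\qquad\text{whenever }U(w)\ge\bar U\text{ and }\gamma\le\bar\gamma.$$

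*Proof.* Choose $\bar z\in\operatorname{Im}L$ with $L\bar z=\Pi G(\bar x)$, and let $\bar w=(\bar x,\bar z,0)$. Then $M(\bar w)=(F(\bar x),0,\bar s)$, where $\bar s=-1_N\otimes g(\bar x)/N>0$. Write $\hat x=x-\bar x$, $\hat z=z-\bar z$ and $B=\|\hat x\|+\|\Pi\lambda\|$.

By (3.2), $\langle M(w),w-\bar w\rangle\ge c(B^2+\|\lambda\|)-C$. The vector $\lambda-\Pi\lambda$ has equal blocks, so $\|\nabla G(x)^\top(\lambda-\Pi\lambda)\|\le\kappa\|\lambda\|$. It follows that
$$\|M(w)\|\le\kappa\|\lambda\|+C(1+B+\|\hat z\|).$$
Fix $k'\in(\kappa,k)$. By nonexpansiveness of the projection and Young's inequality,
$$\|w^+-\bar w\|^2\le\|w-\bar w\|^2-\gamma\big(cB^2+c\|\lambda\|-C\big)+\gamma^2\big(k'^2\|\lambda\|^2+C(1+B^2+\|\hat z\|^2)\big).\tag{4.6}$$

To control $\hat z$, let $\Psi=\langle\lambda,L\hat z\rangle$. Apply Lemma 4.5 with $v=-L\hat z$, whose blocks sum to zero. Since $G(x)-L\bar z-L\lambda=O(1+B)$, we have
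$$\lambda^+-\lambda=\gamma(q+O(1+B)),\qquad\|L\lambda^+\|\le C(1+B+\|v\|).$$
Using $\|v\|\ge\nu\|\hat z\|$, we find
$$\begin{aligned}\Psi^+-\Psi&=-\langle\lambda^+-\lambda,v\rangle+\gamma\langle L\lambda^+,L\lambda\rangle\\&\le-\gamma\|v\|^2/N+C\gamma(1+B)(1+B+\|v\|)\\&\le-c\gamma\|\hat z\|^2+C\gamma(1+B^2).\end{aligned}\tag{4.7}$$

Put $W=\|w-\bar w\|^2+\varepsilon\Psi$. Choose $\varepsilon>0$ so small that
$$(k'/k)^2\|w-\bar w\|^2\le W\le2\|w-\bar w\|^2$$
and that half of the negative $B^2$ term in (4.6) absorbs $\varepsilon$ times the $B^2$ term in (4.7). For all small $\gamma$, we then have
$$W^+\le(1+k^2\gamma^2)W-\gamma\big(c(B^2+\|\hat z\|^2+\|\lambda\|)-C\big).$$
Let $U=\sqrt W$. Since $B^2+\|\hat z\|^2+\|\lambda\|\ge\|w-\bar w\|-1$, this gives $W^+\le(1+k^2\gamma^2)U^2-2c\gamma U$ for large $U$. The claim follows from $U^+\le U+(W^+-W)/(2U)$. ∎

*Proof of Theorems 4.1 i) and 4.2 i).* Choose $k\in(\kappa,\kappa^\star)$. Suppose that, for some $T$, we have $U(w_t)\ge\bar U$ and $\gamma_t\le\bar\gamma$ for all $t\ge T$. Multiply the inequality of Lemma 4.8 at time $s$ by $e^{-k^2Q_{s+1}/2}$, and sum over $T\le s<t$. This gives
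$$c\,(S_t-S_T)\,e^{-k^2Q_t/2}\le U(w_T).$$
Thus $2\log S_t\le k^2Q_t+C$. Since $S_t\to\infty$, this forces $\kappa^\star\le k$, a contradiction. So $U(w_t)<\bar U$ infinitely often, and Corollary 4.7 proves Theorem 4.1 i).

The schedule in Theorem 4.2 i) has $S_t=2\alpha\sqrt t+O(1)$ and $Q_t=\alpha^2\log t+O(1)$. Hence $\kappa^\star=1/\alpha>\kappa$, and Theorem 4.1 i) applies. ∎

### 4.4. Divergence analysis

A nonmonotone schedule could use many tiny steps to settle the primal variable, and then take a large step harmlessly. To exclude this, we build a constraint with a valley that sharpens along an auxiliary coordinate. A rotation in the pseudogradient keeps the iterates away from the rounded bottom of the valley.

Let $0<\mu\le\frac12$. Let $h(r,u)$ be a convex $C^2$ function on $\mathbb R^2$, with partial derivatives $h_r,h_u$, such that
$$h_r\ge0,\qquad h(1,0)\le0,\qquad h(\tfrac12,u)<0\ \text{ for some }u\ge0.\tag{4.8}$$
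Consider the following recursion, started from $r_0=1$ and $u_0=\eta_0=\Lambda\ge1$:
$$\begin{aligned}r^+&=\big[((1-\mu\gamma)r-\gamma\eta h_r)^2+(\mu\gamma r)^2\big]^{1/2},\\u^+&=(1-\mu\gamma)u-\gamma\eta h_u,\qquad\eta^+=[\eta+\gamma h]_+.\end{aligned}\tag{4.9}$$

**Lemma 4.9.** *Fix $\mu$, $h$ and a sequence $\phi_t\to\infty$. There is a two-player game with actions $x^i=(y^i,u^i)\in\mathbb R^2\times\mathbb R$ and constraints $g_i=h(\hat r(x^i),u^i)$, where $\hat r$ is positive and $1$-Lipschitz, such that the following hold for all stepsizes in $(0,1]$.*

(a) *We have $x^*=0$, and one fixed initial condition gives $\|x_t\|\ge\frac12e^{-\mu S_t}$ for all $t$.*

(b) *If, for some $\Lambda$, the solution of (4.9) satisfies*
$$u_t\ge\tfrac14\log\max\{\Lambda,\phi_t\}\quad\text{for all }t,\tag{4.10}$$
*then (3.1) has a trajectory with $\|x_t\|\to\infty$.*

*Proof. Step 1: The width of the valley.* For $u\ge0$, let $T(u)=\max(\{0\}\cup\{t:\phi_t\le e^{4u}\})$. Let $\bar\omega(u)$ be the minimum of $r_t$ over all $t\le T(u)$, $\Lambda\in[1,e^{4u}]$ and $\gamma_0,\dots,\gamma_{t-1}\in[0,1]$.

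The map (4.9) is continuous, and $r>0$ implies $r^+>0$. By compactness, $0<\bar\omega\le1$. Also, $\bar\omega$ is nonincreasing. Define, on $\mathbb R$,
$$f(s)=\tfrac12e^{-|s|}\int_{|s|}^{|s|+1}\bar\omega,\qquad\omega(u)=\int_u^\infty(s-u)f(s)\,ds.$$
Then $\omega$ is positive, convex and $C^2$, with $|\omega'|\le1$. Moreover, $\omega\le\bar\omega$ on $[0,\infty)$.

*Step 2: The game.* With $\psi$ from (4.1), put $\hat r(y,u)=\omega(u)\psi(\|y\|/\omega(u))$. The perspective $(y,\omega)\mapsto\omega\psi(\|y\|/\omega)$ is convex and $C^2$ for $\omega>0$. Writing $s=\|y\|/\omega$, its derivative in $\omega$ is
$$\psi(s)-s\psi'(s)=\tfrac38[1-s^2]_+^2\in[0,\,1-\psi'(s)].$$
Hence $\hat r$ is convex, $C^2$ and $1$-Lipschitz. Where $\|y\|\ge\omega(u)$, its value and gradient are those of $\|y\|$. Also $\hat r(0,u)\le\frac38$ for $u\ge0$. By (4.8), the constraints satisfy (A2) and (A3).

Join the players by an edge, and take
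$$J_1=\mu\big(\tfrac12\|x^1\|^2+\langle y^1,y^2\rangle\big),\qquad J_2=\mu\big(\tfrac12\|x^2\|^2-\langle y^1,y^2\rangle\big).$$
Then (A1) holds. Since $F(0)=0$ and $g(0)\le0$, we have $x^*=0$.

Identify $\mathbb R^2$ with $\mathbb C$. The set
$$y^2=\mathrm iy^1,\quad u^1=u^2=u,\quad\lambda^1=\lambda^2=\eta,\quad z=0$$
is invariant under (3.1), because on it $\nabla_{y^j}J_j=\mu(1+\mathrm i)y^j$ for both players.

*Step 3: The trajectories.* For (a), start in this set with $y^1=\frac12$ and $u=\eta=0$. As long as $|y^1|\le\frac12$, we have $g_i\le h(1,0)\le0$, so $u$ and $\eta$ remain zero. Each step multiplies $|y^1|^2$ by $1-2\mu\gamma+2\mu^2\gamma^2$, which lies in $[e^{-2\mu\gamma},1]$. This proves (a).

For (b), start with $y^1=1$ and $u=\eta=\Lambda$. A step taken where $|y^1|\ge\omega(u)$ maps $(|y^1|,u,\eta)$ exactly as (4.9) does. By (4.10) and the definition of $\bar\omega$, we have $r_t\ge\bar\omega(u_t)\ge\omega(u_t)$ for all $t$. So the trajectory follows (4.9) forever, and $u_t\to\infty$. ∎

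**Lemma 4.10.** *Let $0<k<\kappa$ and $\phi_t\to\infty$. There is a game as in Lemma 4.9, with $\kappa$-Lipschitz constraints, that has the following property. Every schedule with $\kappa^\star<k$ and $S_t\ge\phi_t$ for all large $t$ has a trajectory with $\|x_t\|\to\infty$.*

*Proof.* Choose $\ell\in(k,\kappa)$, and put
$$\zeta=k^2/\ell^2,\qquad\mu=(1-\zeta)/2,\qquad h(r,u)=\ell r+(\kappa-\ell)\log(1+e^{-u})-\kappa.$$
Then (4.8) holds, and each $g_i$ is $\kappa$-Lipschitz. We verify (4.10) for large $\Lambda$.

*Step 1: One iteration.* Suppose that $r\le2\ell\eta$ and $\eta\ge2\kappa$. Let $\tilde\eta=\eta+\gamma\ell r$ and $\tilde r=(1-\mu\gamma)r-\gamma\ell\eta$. Then $\eta^+\ge\tilde\eta-\kappa\gamma>0$, and
$$|\tilde r|\le r^+\le|\tilde r|+\mu\gamma r\le\max\{r-\gamma\ell\eta,\ \gamma\ell\eta\}\le2\ell(\eta-\kappa\gamma)\le2\ell\eta^+.$$
Put $Z=(\eta^2+\zeta r^2)^{1/2}$. Expanding the squares gives
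$$\tilde\eta^2+\zeta\tilde r^2\ge(1+k^2\gamma^2)Z^2+2\gamma r\big((1-\zeta)\ell\eta-\mu r\big)\ge(1+k^2\gamma^2)Z^2.$$
By the triangle inequality,
$$Z^+\ge(1+k^2\gamma^2)^{1/2}Z-\kappa\gamma.\tag{4.11}$$

*Step 2: Growth of the multiplier.* Let $P_t=\prod_{s<t}(1+k^2\gamma_s^2)^{1/2}$. Since $\kappa^\star<\infty$, we have $Q_t\to\infty$. Since $\gamma_t\to0$, we have $\log P_t\sim k^2Q_t/2$. Thus $\kappa^\star<k$ implies
$$P_t\ge c(1+S_t)^{1+\delta}\quad\text{for some }\delta>0.\tag{4.12}$$
Comparison with an integral gives $\Sigma:=\sum_t\gamma_t/P_{t+1}<\infty$.

As long as the hypotheses of Step 1 have held at earlier times, (4.11) gives $Z_t\ge P_t(\Lambda-\kappa\Sigma)$, and $r_t\le2\ell\eta_t$ gives $\eta_t\ge Z_t/\sqrt{1+4k^2}$. For large $\Lambda$, induction therefore yields, for all $t$,
$$\eta_t\ge c\Lambda(1+S_t)\ge2\kappa,$$
with $c$ independent of $\Lambda$.

*Step 3: Growth of $u_t$.* Put $b_t=\frac14\log(\Lambda(1+S_t))$, so that $\eta_t\ge ce^{4b_t}$ and $b_{t+1}\le b_t+\gamma_t$. We show by induction that $u_t\ge b_t$ when $\Lambda$ is large. This holds at $t=0$, and
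$$u^+=(1-\mu\gamma)u+\frac{\gamma(\kappa-\ell)\eta}{1+e^u}.$$
If $u_t\ge3b_t$, then $u_{t+1}\ge\frac32b_t\ge b_{t+1}$. If $b_t\le u_t\le3b_t$, then $u_{t+1}-u_t\ge\gamma_t(ce^{b_t}-\frac32b_t)\ge\gamma_t$. This completes the induction.

Finally, $\Lambda(1+S_t)\ge\max\{\Lambda,\phi_t\}$ for all $t$ when $\Lambda$ is large. This gives (4.10). ∎

*Proof of Theorems 4.1 ii) and 4.2 ii).* For the former, apply Lemma 4.10 with $k\in(\kappa^\star,\kappa)$ and $\phi_t=S_t$.

For the latter, apply it with $k\in(1/\alpha,\kappa)$ and $\phi_t=2\alpha\sqrt t$. Suppose that a schedule has $S_t\ge2\alpha\sqrt t$ for all large $t$. As in the proof of Hardy's inequality, we expand $(\gamma_t-2\alpha^2/S_t)^2\ge0$ to obtain
$$\gamma_t^2\ge4\alpha^2\log\frac{S_{t+1}}{S_t}-\frac{\alpha^2}t.$$
Summing, and using $\log t\le2\log S_t+C$, gives
$$Q_t\ge2\alpha^2\log S_t-C.\tag{4.13}$$
So $\kappa^\star\le1/\alpha<k$, and the schedule is not globally convergent. Every globally convergent schedule thus has $S_t<2\alpha\sqrt t$ infinitely often. Lemma 4.9(a) gives the error bound at these times. ∎

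**Remark 4.11.** Stepsizes that do not tend to zero cannot beat the order $\sqrt t$ either. The proof used $\gamma_t\to0$ only for (4.12). For any $\gamma_t\in(0,1]$, concavity gives $\log P_t\ge\frac12\log(1+k^2)\,Q_t$. By (4.13), with $k$ close to $\kappa$, Theorem 4.2 ii) holds for all such sequences once $\alpha^2\log(1+\kappa^2)>1$.

## 5. Convergence under non-Lipschitz constraints

Example 3.3 might suggest that no schedule can cope with superlinear constraints. We show that suitable schedules always exist, and we determine their cost for polynomial growth.

### 5.1. Main result

A game has *polynomial growth* if $\|\nabla G(x)\|\le C(1+\|x\|)^b$ for some $C$ and $b$. It has *quadratic growth* if this holds with $b=1$.

**Theorem 5.1.**

i) *Every game has a globally convergent schedule that is nonincreasing and square summable.*

ii) *For every positive sequence $\varepsilon_t\to0$, there is one nonincreasing schedule such that*
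$$\|x_t-x^*\|=O\big((\log t)^{-\varepsilon_t}\big)$$
*for every game of polynomial growth and every initial condition. This schedule is globally convergent for all such games.*

iii) *There are a two-player game of quadratic growth and an initial condition such that every schedule that is globally convergent for this game satisfies*
$$\liminf_{t\to\infty}\frac{S_t}{\log\log t}=0,\qquad\limsup_{t\to\infty}\,(\log t)^\varepsilon\|x_t-x^*\|=\infty\quad\text{for all }\varepsilon>0.$$

**Remark 5.2.** The schedule in ii) uses no information about the game, whereas iii) allows it to be tuned to the game. By Lemma 4.6, a fixed stepsize chosen with a bound on the initial state gives a linear rate. The loss in iii) is therefore caused by the requirement to handle every initial state. The schedules constructed below are not meant for practical use. They show that the bound in iii) is sharp.

**Remark 5.3.** For nonincreasing schedules, Example 3.3 already forces the bound on $S_t$ in iii). Global convergence there requires $\gamma_t<\exp(-(3/2)^t)$ infinitely often. For such $t$, the time $t'=\lfloor\exp((3/2)^t)\rfloor$ satisfies $S_{t'}\le S_t+1=o(\log\log t')$.

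### 5.2. Convergence analysis

We let the stepsize drop at rare times, by enough to capture trajectories that have grown as fast as possible until then. This resembles expanding truncations in stochastic approximation [18], except that the state is never observed or reset.

*Proof of Theorem 5.1 i).* Put $T_0=0$ and $n_{-1}=1$. Suppose that the stepsizes before time $T_j$ have been chosen. By continuity and compactness,
$$R_j=1+2\max\{d(w_{T_j}):d(w_0)\le j\}$$
is finite. Choose an integer $n_j\ge\max\{2n_{j-1},K(R_j)^\beta\}$. Set $T_{j+1}=T_j+n_j$, and $\gamma_t=1/n_j$ on $[T_j,T_{j+1})$.

Then $S_{T_j}=j$ and $\sum_t\gamma_t^2=\sum_j1/n_j<\infty$. For any $w_0$, Lemma 4.6 applies at time $T_j$ as soon as $j\ge d(w_0)$. ∎

*Proof of Theorem 5.1 ii).* For $t\ge16$, put $\phi_t=\max\{\sqrt{\varepsilon_t}\log\log t,\ \sqrt{\log\log t}\}$. Then $\phi_t\to\infty$ and $\phi_t=o(\log\log t)$.

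Let $T_0=0$ and $\delta_j=\exp(-e^{jT_j})$. For $j\ge1$, choose $T_j>\max\{T_{j-1},16\}$ recursively so that
$$\phi_t\le\frac{\delta_{j-1}}{2j}\log\log t\qquad\text{for all }t\ge T_j.$$
Set $\gamma_t=\delta_j$ on $[T_j,T_{j+1})$.

Let $t\in[T_j,T_{j+1})$ with $j\ge1$. If $t\le\delta_j^{-2}$, then $\log\log t\le2jT_j$, and so $S_t\ge\delta_{j-1}T_j\ge\phi_t$. Otherwise, $S_t\ge\delta_jt\ge\sqrt t\ge\phi_t$. We thus have a nonincreasing schedule with $S_t\ge\phi_t$ for all large $t$.

Now fix a game of polynomial growth and an initial condition. There is $b>1$ such that $2+\|w^+\|\le(2+\|w\|)^b$ for all $w\in\mathcal C$ and $\gamma\le1$. Hence $R_j=1+2d(w_{T_j})$ satisfies
$$K(R_j)^\beta\le\exp(Cb^{T_j})\le1/\delta_j$$
for large $j$. Lemma 4.6 applies at such a time $T_j$, and Corollary 4.7 gives $\|x_t-x^*\|=O(e^{-\rho\phi_t})$. This tends to zero, and $\rho\phi_t\ge\varepsilon_t\log\log t$ for all large $t$. ∎

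### 5.3. Divergence analysis

We use Lemma 4.9 with a valley whose walls also steepen as $u$ grows. Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Take $\mu=\frac12$, $\phi_t=t$, and
$$h(r,u)=h_0(r,u)-\frac u4,\qquad h_0(r,u)=\sum_{j\ge1}\chi\Big(r+\frac u{12j^2}-j\Big).$$
The sum is locally finite, so $h$ is convex and $C^2$. Condition (4.8) holds, with $u=6$ in its last part.

Since $\sum_jj^{-2}<2$, we have $-\frac14\le h_u\le-\frac1{12}$. Let $r,u\ge0$. In the $j$th term, $\chi'=0$ if $j>r+u^{1/3}$, while $\chi'=1$ if $j\le u^{1/3}/3$ or $j\le r-1$. Therefore
$$\tfrac13u^{1/3}-1\le h_r\le r+u^{1/3},\qquad h_0\ge\tfrac12(r-2)^2\ge\tfrac14r^2\quad\text{for }r\ge7.\tag{5.1}$$
The bounds on $h_r$ hold for all $r,u\ge0$, and $h_r\le r$ when $u<0\le r$. So the game has quadratic growth.

The region $0\le u\le\eta$ is invariant under (4.9), since on it
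$$\eta^+\ge(1-\tfrac\gamma4)\eta+\gamma h_0,\qquad(1-\tfrac\gamma2)u+\tfrac\gamma{12}\eta\le u^+\le(1-\tfrac\gamma4)\eta.\tag{5.2}$$

**Lemma 5.4.** *Let $0<\tau\le\frac16$. There are $c,C>0$, depending only on $\tau$, with the following property. Suppose that $t_0<t_1<t_2<t_3$ satisfy $S_{t_{j+1}}-S_{t_j}\in[\tau,2\tau]$ for $j=0,1,2$. If the solution of (4.9) has $\eta_{t_0}\ge C$, then*
$$\eta_{t_3}\ge c\,\eta_{t_0}^{4/3}/t_3,\qquad u_{t_3}\ge\tau\eta_{t_0}/48.$$

*Proof.* Write $\eta=\eta_{t_0}$ and $\eta'=\eta_{t_3}$. Any product of factors $1-\gamma_t/2$ over a subinterval of $[t_0,t_3)$ is at least $\frac12$. Thus (5.2) gives
$$\eta/2\le\eta_t\le2\eta'\quad(t_0\le t\le t_3),\qquad\sum_{t_0\le t<t_3}\gamma_th_0(r_t,u_t)\le2\eta',\tag{5.3}$$
and $u_t\ge\tau\eta/48$ for $t_1\le t\le t_3$.

Some $t\in[t_1,t_2)$ has $\gamma_t\ge\tau/t_3$. For this $t$, (4.9) and (5.1) give
$$r_t+r_{t+1}\ge\gamma_t\eta_th_r(r_t,u_t)\ge c\,\eta^{4/3}/t_3.$$
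It therefore suffices to prove that $r_s\le41\eta'$ for all $s\in[t_0,t_2]$.

Take $C$ so large that $\eta'\ge\eta/2>8/\tau$. Consider a time $t\in[t_0,t_3)$ with $r_t\ge\eta'$. Then $u_t\le\eta_t\le2r_t$, so $h_r\le2r_t$, and
$$r_t-r_{t+1}\le\gamma_t(r_t/2+\eta_th_r)\le5\gamma_tr_t^2\le20\gamma_th_0(r_t,u_t).$$
By (5.3), the total decrease of $r$ over such times is at most $40\eta'$.

If $r_s>41\eta'$ for some $s\in[t_0,t_2]$, induction now gives $r_t\ge\eta'$ on $[s,t_3]$. Then (5.1) and (5.3), applied on $[t_2,t_3)$, imply $\tau\eta'^2/4\le2\eta'$. This contradicts $\eta'>8/\tau$. ∎

*Proof of Theorem 5.1 iii).* Suppose that a schedule has $S_t\ge\alpha\log\log t$ for some $\alpha>0$ and all $t\ge T_0$. Choose $\tau\le\frac16$ with $e^{6\tau/\alpha}\le\frac54$. Enlarge $T_0$ so that $\gamma_t\le\tau$ for $t\ge T_0$.

Divide the later times into consecutive windows $[T_j,T_{j+1}]$, each made of three blocks as in Lemma 5.4. Since $S_{T_j}\le S_{T_0}+6\tau j$,
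$$\log T_{j+2}\le C(5/4)^j.\tag{5.4}$$
Lemma 5.4 then gives
$$\log\eta_{T_{j+1}}\ge\tfrac43\log\eta_{T_j}-C(5/4)^j$$
whenever $\eta_{T_j}$ is large. By (5.2), $\eta_{T_0}\ge2^{-T_0}\Lambda$. For large $\Lambda$, induction yields
$$\log\eta_{T_j}\ge(5/4)^j\log\eta_{T_0}.\tag{5.5}$$

For $t\le T_1$, we have $u_t\ge2^{-T_1}\Lambda$. For $t\in[T_{j+1},T_{j+2}]$, we have $u_t\ge u_{T_{j+1}}/2\ge\tau\eta_{T_j}/96$. Together with (5.4) and (5.5), these bounds imply (4.10) with $\phi_t=t$ when $\Lambda$ is large. By Lemma 4.9(b), the schedule is not globally convergent.

Every globally convergent schedule therefore has $\liminf_tS_t/\log\log t=0$. The statement about the error follows from Lemma 4.9(a). ∎

## 6. Partial-decision information setting

Suppose now that agent $i$ keeps an estimate $\mathbf x^i\in\mathbb R^n$ of the whole action profile. Let $\mathcal R$ extract the agents' own actions from $\mathbf x=\operatorname{col}\{\mathbf x^i\}$. The algorithm of [1, §7] is (3.1) with $F$ and $G$ replaced by
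$$\mathbf F_a(\mathbf x)=\mathcal R^\top\operatorname{col}\{\nabla_{x^i}J_i(\mathbf x^i)\}+c_0(L_G\otimes I_n)\mathbf x,\qquad G_a(\mathbf x)=G(\mathcal R\mathbf x),$$
where $c_0>0$ is a consensus gain. We use the following known fact from [4, Lemma 3] and [5, Lemma 3], as recalled in [1, §7].

**Lemma 6.1.** *The mapping $\mathbf F_a$ is Lipschitz. There is $c_{\min}$ such that, for each $c_0>c_{\min}$, some $\bar\mu>0$ satisfies*
$$\langle\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf y),\mathbf x-\mathbf y\rangle\ge\bar\mu\|\mathbf x-\mathbf y\|^2$$
*for all $\mathbf x$ and all $\mathbf y$ of the form $1_N\otimes y$.*

**Theorem 6.2.** *If $c_0>c_{\min}$, then Theorems 4.1 i), 4.2 i) and 5.1 i)–ii) hold for this algorithm, with error $\|\mathbf x_t-1_N\otimes x^*\|$ and the same $\kappa$. Here $c_0$ is regarded as part of the game.*

*Proof.* The proofs use (3.2) only with $w'=w^*$ or $w'=\bar w$. Their primal parts are now $1_N\otimes x^*$ and $1_N\otimes\bar x$, so Lemma 6.1 supplies the required inequality.

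We have $\mathbf F_a(1_N\otimes x^*)=\mathcal R^\top F(x^*)$ and $\nabla G_a(\mathbf x)^\top\lambda=\mathcal R^\top\nabla G(\mathcal R\mathbf x)^\top\lambda$. Since $\mathcal R^\top$ is an isometry, the $(z,\lambda)$ part of $\mathcal E$ and the constant $\kappa$ in Lemma 4.8 are unchanged. Convexity, smoothness and polynomial growth pass from $G$ to $G_a$. The proofs therefore apply as written. ∎

## 7. Conclusion

We have determined what it costs for one predetermined diminishing stepsize sequence to work from every initial condition. For Lipschitz constraints, global convergence is governed by the ratio $2\log S_t/Q_t$, and the optimal worst-case rate is $e^{-\Theta(\sqrt t)}$. Without Lipschitz continuity, global convergence remains possible, but quadratic growth already rules out every rate $(\log t)^{-\varepsilon}$. Two cases remain open: the boundary $\kappa=\kappa^\star$, and the optimal rates for growth just above linear, such as $|x|\log|x|$.
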